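\documentclass{amsproc}

\usepackage{amsfonts, amsmath, amsthm, amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\newcommand{\ee}{\mathbf e}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cK}{\mathcal K}
\newcommand{\cT}{\mathcal T}

\begin{document}

\title[Convex comparison of Heckman-Opdam processes]{Elementary symmetric polynomials and convex comparison of Heckman-Opdam processes}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
R\"osler and Voit showed that, in suitable coordinates and on a suitable time scale, the expected characteristic polynomial of a Heckman-Opdam diffusion of type $A$ or $BC$ does not depend on the inverse temperature $\kappa$. We compare the laws of these polynomials, for an arbitrary fixed starting point. For type $A$, compact or non-compact and with the particles rescaled by a deterministic factor, and for Dyson Brownian motion, the whole process of characteristic polynomials decreases in the convex order as $\kappa\in\,]0,\infty]$ increases. Hence all temperatures can be coupled so that the polynomial is a martingale in $1/\kappa$ which starts at the frozen polynomial. For type $BC$ with nonnegative multiplicities we prove the comparison for the directionally convex order. The known identities are the case of affine test functions.
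\end{abstract}

\maketitle

\section{Introduction}

The mean characteristic polynomial of a Gaussian Hermitian matrix is the same for real, complex and quaternionic entries, as long as the off-diagonal entries have the same variance. This independence of the Dyson index persists for the $\beta$-analogues of several matrix operations \cite{GM}, and for diffusions of Calogero-Moser-Sutherland type. It was proved for Bessel and Jacobi processes in \cite{KVW, V1}. R\"osler and Voit \cite{RV} obtained it for the Heckman-Opdam processes of type $A$ and for the non-compact ones of type $BC$.

To describe their result, let $(X^\kappa_t)_{t\ge0}$ be such a process with $N$ particles and inverse temperature $\kappa$, with time slowed down by the factor $\kappa$. Its starting point is deterministic and the same for all $\kappa$. For $\kappa=\infty$ the motion is deterministic. Put
$$Y^\kappa_{t,j}=e^{X^\kappa_{t,j}-t/\kappa},\qquad e^{iX^\kappa_{t,j}+t/\kappa},\qquad \cosh X^\kappa_{t,j}-1$$
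in the non-compact $A$, compact $A$ and non-compact $BC$ case respectively, and let $\chi^\kappa_t(w):=\prod_{j=1}^N(w-Y^\kappa_{t,j})$. Then Corollaries 3.5, 4.1 and 5.2 of \cite{RV} amount to
\begin{equation}\label{mean}
\E\,\chi^\kappa_t(w)=\chi^\infty_t(w)\qquad(t\ge0,\ w\in\mathbb C).
\end{equation}
The right-hand side has since been described by inverse heat equations \cite{V2} and, for Dyson Brownian motion, by finite free convolutions \cite{NTW}; see also \cite{AV} for Hua-Pickrell diffusions.

We show that \eqref{mean} is the affine case of an inequality between any two temperatures. For type $A$, including Dyson Brownian motion, Theorem \ref{thm-convex} states that
\begin{equation}\label{convex}
\E F(\chi^{\kappa'}_{t_1},\ldots,\chi^{\kappa'}_{t_m})\le \E F(\chi^{\kappa}_{t_1},\ldots,\chi^{\kappa}_{t_m})\qquad(0<\kappa\le\kappa'\le\infty)
\end{equation}
for all times $t_1,\ldots,t_m$ and every convex function $F$ of the coefficients. As a consequence (Theorem \ref{thm-mart}), the processes can be defined on one probability space in such a way that
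\begin{equation}\label{cond}
\E\bigl(\chi^\kappa_t(w)\,\big|\,Y^{\kappa''}_u:\ u\ge0,\ \kappa''\ge\kappa'\bigr)=\chi^{\kappa'}_t(w)\qquad(\kappa\le\kappa').
\end{equation}
Thus \eqref{mean} is the case $\kappa'=\infty$ of a martingale property in the temperature. For type $BC$, compact or not and with nonnegative multiplicities, Theorem \ref{thm-dcx} gives \eqref{convex} for continuous directionally convex functions of polynomial growth of the elementary symmetric polynomials. This class again contains all affine functions. We do not know whether all convex functions are allowed for type $BC$.

These results imply that absolute moments of characteristic polynomials and convex spectral statistics are monotone in $\kappa$, in the forms given in Corollaries \ref{cor-A} and \ref{cor-BC}. For instance, if $A$ is any real symmetric matrix, then $\E|\det(A+W)|^r$ for $r\ge1$ and $\E\|A+W\|$ are at least as large for a GOE matrix $W$ as for a GUE matrix with the same off-diagonal variance.

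The closest comparisons between different Dyson indices that we know of concern static ensembles. Pedreira \cite{Pe} compared rescaled Tracy-Widom laws. Baslingker \cite{Ba} compared largest eigenvalues, and proved that the mean power sums of the $\beta$-Hermite and $\beta$-Laguerre ensembles decrease in $\beta$. His proofs use the tridiagonal models of \cite{DE}. For Dyson Brownian motion started at the origin and $m=1$, \eqref{convex} can also be read off from these models, because their characteristic polynomial is affine in each diagonal entry and each squared off-diagonal entry. That argument does not cover general starting points, several times, or the Heckman-Opdam processes.

Our proof starts from the observation behind \eqref{mean}: the generator of $Y^\kappa$ is $\kappa^{-1}\cA+\cB$, where $\cA$ kills the coefficients of $\chi$ and $\cB$ acts affinely on them. A classical way to compare two diffusions is to show that one of the semigroups preserves convexity; see \cite{EJS, BR, Pa}, and \cite{JP} for directional convexity. In several dimensions this property is rare \cite{JT}, and we work with a weaker one. For type $A$ we ask for convexity in the coefficients only along those directions in which all particles move the same way. For real particles these are the directions of positive rank-one perturbations of a matrix. The corresponding Hessian satisfies a closed parabolic system, whose coupling term resembles the eigenvector moment flow of Bourgade and Yau \cite{BY}. A maximum principle in the spirit of Hamilton \cite{Ha} shows that this system preserves copositivity. For type $BC$ the analogous system preserves positivity of the entries.

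Section 2 introduces the processes and approximates them by a splitting scheme. In Section 3 we define the Hessians and state a general comparison principle. Sections 4 and 5 supply the maximum principles for types $A$ and $BC$ and draw the consequences.

\section{Heckman-Opdam processes}

Let $N\ge2$ and let $\xi_1,\ldots,\xi_N$ be the standard basis of $\mathbb R^N$. Put $s(u)=2\sinh(u/2)$ in the non-compact cases, $s(u)=2\sin(u/2)$ in the compact cases, and $s(u)=u$ in the rational case. As $s''/s$ is constant, the function $c:=s'/s$ satisfies
\begin{equation}\label{c}
c'<0,\qquad c''=-2cc'
\end{equation}
away from the zeros of $s$.

For type $A_{N-1}$ let $R_+=\{\xi_j-\xi_l:j<l\}$, with multiplicity $k=\kappa$. For type $BC_N$ let $R_+=\{\xi_j,\,2\xi_j,\,\xi_j\pm\xi_l:j<l\}$. As in \cite{RV, V1} we fix $q\ge p>N-1$ and give these roots the multiplicities
$$k_1=\kappa(q-p),\qquad k_2=\kappa(p-N+1)-\tfrac12,\qquad k_3=\kappa .$$
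We call $\kappa\in\,]0,\infty]$ \emph{admissible} if the multiplicities are nonnegative. This is no restriction for type $A$, and means $\kappa\ge1/(2(p-N+1))$ for type $BC$. Let $\mathcal C$ be the set of $x\in\mathbb R^N$ such that, for all $\alpha\in R_+$, $\langle\alpha,x\rangle\ge0$ and, in the compact cases, $\langle\alpha,x\rangle\le2\pi$. For admissible $\kappa<\infty$, $X^\kappa$ is the diffusion on $\mathcal C$ with reflecting boundary and generator
$$\widetilde L_\kappa=\frac1\kappa\Bigl(\Delta+2\sum_{\alpha\in R_+}k_\alpha\,c(\langle\alpha,x\rangle)\,\partial_\alpha\Bigr);$$
see \cite{Sch, RR, RV}. The rational case of type $A$ is Dyson Brownian motion with $\beta=2\kappa$.

We treat the following five cases. The table defines the process $Y^\kappa$, its state space $M$, and two polynomials $a,b$. We abbreviate $b_0=2(q-N+1)$ and $b_1=p+q-2N+2$.
$$
\begin{array}{l|c|c|c|c}
 & Y^\kappa_{t,j} & M & a(w) & b(w)\\ \hline
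A\text{, rational} & X^\kappa_{t,j} & \mathbb R^N & 1 & 0\\
A\text{, non-compact} & e^{X^\kappa_{t,j}-t/\kappa} & ]0,\infty[^N & w^2 & (1-N)w\\
A\text{, compact} & e^{iX^\kappa_{t,j}+t/\kappa} & \mathbb R_{>0}\cdot\mathbb T^N & -w^2 & (N-1)w\\
BC\text{, non-compact} & \cosh X^\kappa_{t,j}-1 & [0,\infty[^N & 2w+w^2 & b_0+b_1w\\
BC\text{, compact} & 1-\cos X^\kappa_{t,j} & [0,2]^N & 2w-w^2 & b_0-b_1w
\end{array}
$$
Here $\mathbb R_{>0}\cdot\mathbb T^N$ is the set of $y\in\mathbb C^N$ with $|y_1|=\ldots=|y_N|>0$. We regard $Y^\kappa_t$ as an unordered configuration, that is, as a point of $M/S_N$. A point of $M$ is \emph{regular} if its coordinates are distinct and, for type $BC$, are not endpoints of the interval. \emph{Throughout, the starting point is deterministic, arbitrary, and the same for all $\kappa$.}

For type $A$ let $D_j=\partial/\partial x_j$. This vector field generates the maps $y_j\mapsto y_j+u$, $e^uy_j$, $e^{iu}y_j$ in the three cases. With $\rho_j=|y_j|$, let $K_j=0$, $\rho_j\partial_{\rho_j}$, $-\rho_j\partial_{\rho_j}$ respectively. For type $BC$ let $D_j=\partial/\partial y_j$ and $K_j=0$. A change of variables shows that $Y^\kappa$ has the generator $\kappa^{-1}\cA+\cB$, where
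$$\cA=\sum_j(D_j^2-K_j)\quad(\text{type }A),\qquad \cA=\sum_ja(y_j)D_j^2\quad(\text{type }BC),$$
and $\cB$ is the vector field of the equation
\begin{equation}\label{ode}
\dot y_j=b(y_j)+\sum_{l\ne j}\frac{2a(y_j)}{y_j-y_l}\qquad(j=1,\ldots,N).
\end{equation}
In the coordinates $x$, this equation reads $\dot x=-\nabla U(x)$ with
$$U(x)=-2\sum_{\alpha\in R_+}k^\infty_\alpha\log s(\langle\alpha,x\rangle),\qquad k^\infty_\alpha:=\lim_{\kappa\to\infty}k_\alpha/\kappa .$$

Let $\mathcal D$ be the space of symmetric functions in $C_c^\infty(M)$. Both $\cA$ and $\cB$ map $\mathcal D$ into itself.

\begin{lemma}\label{core}
For admissible $\kappa<\infty$, $Y^\kappa$ is a Feller process on $M/S_N$, and $\mathcal D$ is a core for its generator.
\end{lemma}

\begin{proof}
For the non-compact radial Heckman-Opdam processes and the radial Dunkl processes, the Weyl group invariant Schwartz functions form a core \cite[Sections 2, 3]{Sch}. The compactly supported ones are dense among them in the Schwartz topology, so they also form a core. Roots of multiplicity zero are simply deleted; if $k_1=k_2=0$, we apply this to $D_N$ and average over the remaining sign change. For type $BC$, smooth even functions of $x_j$ are smooth functions of $y_j$ by Whitney's theorem.

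In the compact cases the invariant trigonometric polynomials are dense and are spanned by eigenfunctions of the generator, so they form a core; see \cite{RR, RV}. Invariant smooth functions belong to the domain.

For type $A$ there is one further coordinate: the centre of gravity or, in the compact case, $\log|y_1|$. It moves independently of the rest, as a Brownian motion with constant drift or with constant speed. The tensor product of two cores is a core for the product semigroup, and this completes the proof.
\end{proof}

Let $\ee(y)=(e_1(y),\ldots,e_N(y))\in\mathbb K^N$ be the vector of elementary symmetric polynomials, with $\mathbb K=\mathbb C$ in the compact $A$ case and $\mathbb K=\mathbb R$ otherwise. Up to signs these are the coefficients of $\chi_y(w)=\prod_j(w-y_j)$. We recall from \cite{RV, V2} that
\begin{equation}\label{linear}
\cA\chi_y=0,\qquad \cB\chi_y=\Lambda\chi_y,\qquad \Lambda:=\gamma-a(w)\partial_w^2-b(w)\partial_w,
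\end{equation}
where the constant $\gamma$ is chosen so that $\Lambda w^N$ has degree less than $N$. The first identity holds because $\chi_y$ is affine in each $y_j$. For regular $y$, both sides of the second have degree less than $N$ and agree at $w=y_1,\ldots,y_N$. Let $T_t$ be the affine map of $\mathbb K^N$ which $e^{t\Lambda}$ induces on the coefficients of monic polynomials.

To measure growth, put $V_n(y)=1+\sum_j|y_j|^{2n}$, and add $\sum_j|y_j|^{-2n}$ in the compact and non-compact $A$ cases. Then
\begin{equation}\label{lyap}
|\cA V_n|+|\cB V_n|\le C_nV_n\quad\text{on }M .
\end{equation}
Indeed, in the real cases $\cA$ and $\cB$ do not raise the degree of symmetric polynomials in $y$, nor, in the non-compact $A$ case, of those in $1/y$. In the compact $A$ case $\cB$ preserves the moduli. A function has \emph{polynomial growth} if it is bounded by a constant times a power of $V_1$.

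\begin{lemma}\label{flow}
There are continuous maps $\Phi_t$ of $M/S_N$, $t\ge0$, with $\ee\circ\Phi_t=T_t\circ\ee$. On regular points they form the flow of \eqref{ode}. Moreover:
\begin{enumerate}
\item $e^{-C_nt}V_n\le V_n\circ\Phi_t\le e^{C_nt}V_n$.
\item For $t>0$ the coordinates of $\Phi_ty$ are distinct, and the reciprocals of their differences have polynomial growth in $y$.
\item At regular points, $D_j(\ee\circ\Phi_t)=\sum_lJ_{lj}\,(D_l\ee)\circ\Phi_t$ with all $J_{lj}\ge0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $y$ be regular and let $x(t)$ be the corresponding solution of $\dot x=-\nabla U(x)$. The bounds (1) hold along it by \eqref{lyap}. The function $U$ decreases along it and tends to $\infty$ at $\partial\mathcal C$. So the solution exists for all $t\ge0$ and stays regular, and \eqref{linear} gives $\ee\circ\Phi_t=T_t\circ\ee$.

By \eqref{c}, $U$ is convex. We use a standard estimate for convex gradient flows. For $z$ in the interior of $\mathcal C$ we have $\frac{d}{dt}\frac12|x(t)-z|^2\le U(z)-U(x(t))$, and therefore
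$$U(x(t))\le U(z)+\frac{|x(0)-z|^2}{2t}.$$
Fix an interior point $z_0$. In the compact cases take $z=z_0$, shifted for type $A$ so as to have the centre of gravity of $x(0)$. In the other cases take $z=x(0)+z_0$, so that $U(z)\le U(z_0)$. Thus $U(x(t))$ is bounded above by a constant which depends on $t$ but not on $y$. By (1), each factor $s(\langle\alpha,x(t)\rangle)$ has polynomial growth in $y$. Hence so has its reciprocal, whenever $k_\alpha^\infty>0$. Now $|y_j-y_l|$ equals $|s(x_j-x_l)|$ in the rational case, $|y_jy_l|^{1/2}|s(x_j-x_l)|$ in the other cases of type $A$, and $\frac12|s(x_j-x_l)s(x_j+x_l)|$ for type $BC$. This proves (2) for regular $y$. The definition of $\Phi_t$ and the bounds (1), (2) extend to all of $M$, because roots depend continuously on coefficients.

Finally, $J$ is the Jacobian matrix of the flow in the coordinates $x$ for type $A$ and $y$ for type $BC$. The linearized equation has the off-diagonal coefficients $-2c'(x_j-x_l)\ge0$ and $2a(y_j)/(y_j-y_l)^2\ge0$ respectively. This gives (3).
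\end{proof}

We put $Y^\infty_t:=\Phi_ty$, where $y$ is the starting point. For starting points on the boundary see also \cite{V2}.

We next separate the noise from the drift. Fix a step size $h>0$. For type $A$ let $\cA_h=\cA$. For type $BC$ let $\cA_h=\sum_ja_h(y_j)D_j^2$ with $a_h=\sigma_h^2\le a$. Here $\sigma_h$ is smooth with compact support in the interior of the interval, and $a_h\to a$ locally uniformly on the closed interval as $h\to0$. Let $(S_t)_{t\ge0}$ be the Markov semigroup generated by $\cA_h$; under it the coordinates move independently. Let $(Z^{\kappa}_n)_{n\ge0}$ be the Markov chain on $M/S_N$ with start in $y$ and transition operator
$$P_\kappa g:=S_{h/\kappa}(g\circ\Phi_h).$$

\begin{lemma}\label{split}
Let $\kappa$ be admissible. Then $\E V_n(Y^\kappa_t)$ is locally bounded in $t$ for each $n$. If $G$ is continuous on $(M/S_N)^m$ with polynomial growth, then
$$\lim_{h\to0}\E\,G\bigl(Z^\kappa_{\lfloor t_1/h\rfloor},\ldots,Z^\kappa_{\lfloor t_m/h\rfloor}\bigr)=\E\,G\bigl(Y^\kappa_{t_1},\ldots,Y^\kappa_{t_m}\bigr).$$
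\end{lemma}

\begin{proof}
The case $\kappa=\infty$ is clear. Let $\kappa<\infty$. By Lemma \ref{flow}(1), $P_\kappa$ preserves $C_0(M/S_N)$. For $g\in\mathcal D$ we have, in the supremum norm,
$$\|g\circ\Phi_h-g-h\cB g\|\le h^2\|\cB^2g\|,\qquad \|S_tg-g\|\le C_gt,\qquad \|\cA_hg-\cA g\|\to0,$$
with $C_g$ independent of $h$. Apply the middle bound to $\cA g$ and $\cB g$, and use $S_tg-g=\int_0^tS_u\cA_hg\,du$. This gives $h^{-1}(P_\kappa g-g)\to(\kappa^{-1}\cA+\cB)g$ uniformly. Such convergence on a core of a Feller generator implies that the chains converge in law in the Skorokhod space \cite[Theorems 1.6.5, 4.2.6]{EK}. Lastly $\cA_hV_n\le\cA V_n$, so \eqref{lyap} gives $P_\kappa V_n\le e^{Ch}V_n$ with $C$ independent of $h$. This yields uniform integrability and the moment bounds.
\end{proof}

\section{A comparison principle}

A point of $M^m$ consists of $m$ blocks of $N$ coordinates. The indices $\mu,\nu$ will run through all $mN$ coordinates, and $j,l$ through those of one block. The maps $\Phi_h$, $S_t$ and $P_\kappa$ always act on the last block.

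Let $\cT_m$ be the space of smooth real functions on $M^m$ which are symmetric in each block and whose derivatives of all orders, including order zero, have polynomial growth. In the compact $A$ case we require this on $M_\eta^m$ for some $\eta>0$, where
$$M_\eta=\{y\in\mathbb C^N:\ |y_j|<(1+\eta)|y_l|\ \text{ for all }j,l\}$$
is an open neighbourhood of $M$.

Let $G\in\cT_m$. Near a point with regular blocks, $\ee$, applied to each block, is a local chart of $\mathbb K^{mN}$. So we can write $G=f\circ\ee$ there and define
\begin{equation}\label{Hdef}
H_{\mu\nu}=H_{\mu\nu}(G):=f''\bigl[D_\mu\ee,D_\nu\ee\bigr],
\end{equation}
where $f''$ is the real Hessian.

\begin{lemma}\label{hess}
If $\mu,\nu$ lie in different blocks, then $H_{\mu\nu}=D_\mu D_\nu G$. Within one block we have, on $M^m$ and for $j\ne l$,
\begin{equation}\label{Hform}
\begin{split}
H_{jj}&=D_j^2G-K_jG,\\
H_{jl}&=D_jD_lG+c_{jl}\,(D_j-D_l)G-\tfrac12(K_j+K_l)G .
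\end{split}
\end{equation}
Here $c_{jl}=c(x_j-x_l)$ for type $A$ and $c_{jl}=1/(y_j-y_l)$ for type $BC$. The matrix $H$ extends smoothly to $M^m$ and has polynomial growth. Where $y_j=y_l$, its rows $j$ and $l$ coincide.
\end{lemma}

\begin{proof}
The chain rule gives $H_{\mu\nu}=D_\mu D_\nu G-f'[D_\mu D_\nu\ee]$. For different blocks $D_\mu D_\nu\ee=0$. Within a block, write $\partial_j=\partial/\partial y_j$. Since $\ee$ is symmetric and affine in each variable,
$$\partial_j^2\ee=0,\qquad (y_j-y_l)\,\partial_j\partial_l\ee=-(\partial_j-\partial_l)\ee .$$
This proves \eqref{Hform} when $D_j=\partial_j$. In the other two cases $D_j\ee=\omega y_j\partial_j\ee$ and $K_j\ee=\omega^2y_j\partial_j\ee$, with $\omega=1$ or $i$. Therefore $D_j^2\ee=K_j\ee$ and
$$D_jD_l\ee=-\frac\omega2\,\frac{y_j+y_l}{y_j-y_l}\,(D_j-D_l)\ee+\frac12(K_j+K_l)\ee .$$
On $M$ the number $\frac\omega2\frac{y_j+y_l}{y_j-y_l}$ is real and equals $c(x_j-x_l)$. This proves \eqref{Hform}.

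By symmetry, $(D_j-D_l)G$ vanishes where $y_j=y_l$. Hadamard's lemma thus gives the smooth extension and the growth bound. Where $y_j=y_l$, the term $c_{jl}(D_j-D_l)G$ takes the value $\frac12(D_j-D_l)^2G=D_j^2G-D_jD_lG$, so that $H_{jl}=H_{jj}=H_{ll}$. The other entries of the two rows agree by symmetry.
\end{proof}

We now define cones $\cK_m\subset\cT_m$.
\begin{itemize}
\item For type $A$, $G\in\cK_m$ means that $H(G)$ is \emph{copositive} at each point of $M^m$, that is, $v^TH(G)v\ge0$ for all $v\in[0,\infty[^{mN}$.
\item For type $BC$, $G\in\cK_m$ means that all entries of $H(G)$ are nonnegative on $M^m$.
\end{itemize}
Both conditions are preserved when $H$ is replaced by $J^THJ$ for a matrix $J$ with nonnegative entries.

\begin{lemma}\label{affine}
Let $G\in\cK_m$. Then $G\circ\Phi_h\in\cK_m$. If $m\ge2$, the function obtained from $G$ by setting the last two blocks equal belongs to $\cK_{m-1}$.
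\end{lemma}

\begin{proof}
By Lemma \ref{flow}(2), the coordinates of $\Phi_hy$ are simple roots of a polynomial whose coefficients are polynomials in $y$. So they are locally smooth. Their derivatives are polynomials in $y$, $\Phi_hy$ and the reciprocal differences of the roots, and hence have polynomial growth. In the compact $A$ case, $T_h$ commutes with dilations of $y$ and $\mathbb T^N$ is compact. Hence the same holds on $M_\eta$ for small $\eta$, with $\Phi_hM_\eta$ inside any prescribed $M_{\eta'}$. Thus $G\circ\Phi_h\in\cT_m$.

Locally $G\circ\Phi_h=(f\circ T_h)\circ\ee$ with $T_h$ affine. So at regular points $H(G\circ\Phi_h)=J^T\bigl(H(G)\circ\Phi_h\bigr)J$, where $J$ is the matrix of Lemma \ref{flow}(3) on the last block and the identity on the others. Setting two blocks equal is also a linear map of the coefficients, with a matrix $J$ of zeros and ones. Both claims follow at regular points, and everywhere by continuity.
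\end{proof}

The semigroup $S_t$ preserves $\cT_m$. More precisely, $S_tG$ is smooth in $(t,y)$ for $t\ge0$, and the growth bounds are locally uniform in $t$. For type $A$ this follows by differentiating a Gaussian integral. For type $BC$ it holds because the derivatives of the stochastic flow of $dy=\sqrt2\,\sigma_h(y)\,dB$ have moments of all orders, uniformly in the starting point \cite[Chapter 4]{Ku}. The central fact is the inclusion
\begin{equation}\label{inv}
S_t\,\cK_m\subset\cK_m\qquad(t\ge0).
\end{equation}
It is proved in Lemmas \ref{maxA} and \ref{maxBC} below, which do not use the next theorem.

\begin{theorem}\label{thm-general}
In each of the five cases let $G\in\cK_m$, $0\le t_1\le\ldots\le t_m$, and let $\kappa\le\kappa'$ be admissible. Then
$$\E\,G(Y^{\kappa'}_{t_1},\ldots,Y^{\kappa'}_{t_m})\le\E\,G(Y^{\kappa}_{t_1},\ldots,Y^{\kappa}_{t_m}).$$
\end{theorem}

\begin{proof}
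For $G\in\cK_m$, the function $\cA_hG$ equals $\sum_jH_{jj}$ or $\sum_ja_h(y_j)H_{jj}$, with $j$ in the last block. It is nonnegative, so $S_tG$ is nondecreasing in $t$ on $M^m$. Together with Lemma \ref{affine} and \eqref{inv} this gives
$$P_\kappa G\in\cK_m,\qquad P_{\kappa'}G\le P_\kappa G .$$
Consequently, if $G'\le G$ on $M^m$ and $G\in\cK_m$, then $P_{\kappa'}G'\le P_{\kappa'}G\le P_\kappa G$.

By the Markov property, $\E\,G(Z^\kappa_{n_1},\ldots,Z^\kappa_{n_m})$ is computed as follows. Apply $P_\kappa^{n_m-n_{m-1}}$, set the last two blocks equal, apply $P_\kappa^{n_{m-1}-n_{m-2}}$, and so on; finally apply $P_\kappa^{n_1}$ and evaluate at the starting point. Carry this out for $\kappa$ and $\kappa'$ side by side. By induction, at each stage the function for $\kappa$ lies in the cone and dominates the function for $\kappa'$. This proves the inequality for the chains. Now let $h\to0$ and use Lemma \ref{split}.
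\end{proof}

\section{The cases of type $A_{N-1}$}

This section covers the compact, the non-compact and the rational case.

\begin{lemma}\label{maxA}
The inclusion \eqref{inv} holds for type $A$.
\end{lemma}

\begin{proof}
Let $\Delta=\sum_jD_j^2$ on the last block. Then $S_t$ is the product of the Gaussian convolution $e^{t\Delta}$ and the dilation of the last block by $1$, $e^{-t}$ or $e^t$. A dilation is linear in $\ee$ and commutes with the $D_j$, so it preserves $\cK_m$. It remains to consider $G_t=e^{t\Delta}G$ for $G\in\cK_m$.

Fix the first $m-1$ blocks and, in the compact case, the modulus of the last block. Then $H=H(G_t)$ is a smooth function of $(t,x)\in[0,\infty[\,\times\mathbb R^N$. It grows at most exponentially in $x$, locally uniformly in $t$.

The operators in Lemma \ref{hess} commute with $\Delta$, with one exception: multiplication by $c_{jl}$ for $j\ne l$ in the last block. So all other entries of $H$ solve the heat equation. For such $j\neq l$, put $g=(D_j-D_l)G_t$. Where $y_j\ne y_l$, \eqref{c} and \eqref{Hform} give
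\begin{align*}
\Delta(c_{jl}g)-c_{jl}\Delta g&=2c'(x_j-x_l)\bigl((D_j-D_l)g-2c_{jl}g\bigr)\\
&=2c'(x_j-x_l)\,(H_{jj}+H_{ll}-2H_{jl}).
\end{align*}
Hence
\begin{equation}\label{systemA}
(\partial_t-\Delta)H_{jl}=2\,|c'(x_j-x_l)|\,(H_{jj}+H_{ll}-2H_{jl}).
\end{equation}

Let $\Sigma$ be the simplex of probability vectors in $\mathbb R^{mN}$, and $Q(t,x,v)=v^THv$ for $v\in\Sigma$. Fix $T>0$ and put $\psi=e^{\lambda t}\sum_j\cosh(Lx_j)$. We take $L$ so large that $Q/\psi\to0$ as $|x|\to\infty$, uniformly on $[0,T]\times\Sigma$, and we take $\lambda>L^2$. We claim that $Q+\delta\psi>0$ for $t\le T$ and every $\delta>0$.

Suppose not. Then there is a first time $t_0>0$ at which $Q+\delta\psi$ has a zero $(x_0,v)$. Among the minimizers of $Q(t_0,x_0,\cdot)$ on $\Sigma$ choose $v$ with the smallest number of nonzero entries. Let $j\ne l$ lie in the last block, with $v_jv_l>0$.

First, $y_j\ne y_l$ at $x_0$. Otherwise rows $j$ and $l$ of $H$ would coincide, and we could move the mass $v_l$ to the index $j$ without changing $Q$. Second, $v$ can be varied inside $\Sigma$ in both of the directions $\pm(\xi_j-\xi_l)$. Minimality therefore gives $H_{jj}+H_{ll}-2H_{jl}\ge0$.

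Only such pairs contribute to $(\partial_t-\Delta)Q$ at $(t_0,x_0,v)$. By \eqref{systemA} we get $(\partial_t-\Delta)Q\ge0$ there, and so $(\partial_t-\Delta)(Q+\delta\psi)>0$. But at a first zero $\partial_t(Q+\delta\psi)\le0\le\Delta(Q+\delta\psi)$. This contradiction proves the claim. Letting $\delta\to0$ gives $Q\ge0$.
\end{proof}

\begin{theorem}\label{thm-convex}
Consider one of the three cases of type $A$. For $0<\kappa\le\kappa'\le\infty$, all $t_1,\ldots,t_m\ge0$ and every convex function $F:\mathbb K^{mN}\to\mathbb R$,
$$\E F\bigl(\ee(Y^{\kappa'}_{t_1}),\ldots,\ee(Y^{\kappa'}_{t_m})\bigr)\le\E F\bigl(\ee(Y^{\kappa}_{t_1}),\ldots,\ee(Y^{\kappa}_{t_m})\bigr),$$
where the value $+\infty$ is allowed.
\end{theorem}

\begin{proof}
We may order the times. If $F$ is smooth and convex, and its derivatives of positive order are bounded, then $G=F\circ\ee$ lies in $\cT_m$. By \eqref{Hdef}, $H(G)$ is positive semidefinite, so Theorem \ref{thm-general} applies. Mollification extends the inequality to Lipschitz convex functions. Every convex function is an increasing limit of those, and monotone convergence finishes the proof.
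\end{proof}

An affine $F$ and its negative are both convex, so affine functions give equality. This is \eqref{mean}. The full theorem is equivalent to the following statement, one direction being Jensen's inequality.

\begin{theorem}\label{thm-mart}
In each case of type $A$, the processes $(Y^\kappa_t)_{t\ge0}$, $\kappa\in\,]0,\infty]$, can be realized on one probability space so that \eqref{cond} holds almost surely for each $t\ge0$, $w\in\mathbb C$ and $\kappa\le\kappa'$.
\end{theorem}

\begin{proof}
Strassen's theorem \cite{St} states that two integrable laws on $\mathbb R^d$ which are in convex order are the marginals of a one-step martingale. We combine it with a compactness argument of the kind used in \cite{HR}.

Let $I\subset\,]0,\infty]$ and $T\subset\mathbb Q\cap[0,\infty[$ be finite. Apply Strassen's theorem to the laws of $(\ee(Y^\kappa_t))_{t\in T}$ for consecutive $\kappa\in I$, and compose the resulting kernels. This gives a joint law $\pi_{I,T}$ under which these vectors form a martingale in $1/\kappa$.

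For fixed $(I_0,T_0)$, the projections to $I_0\times T_0$ of the $\pi_{I,T}$ with $I\supset I_0$, $T\supset T_0$ are tight, because the law of each coordinate is fixed. Take their weak limits along an ultrafilter which contains all tails of the directed set of pairs $(I,T)$. The limits are consistent, so by Kolmogorov's theorem they define a process indexed by all $\kappa$ and all rational $t\ge0$. For each $\kappa$ it has the right law, and it therefore extends almost surely to a continuous path.

Let $\phi$ be a bounded continuous function of finitely many variables $\ee(Y_u^{\kappa''})$, with $u$ rational and $\kappa''\ge\kappa'$. For rational $t$, the relation
$$\E\bigl((\ee(Y^\kappa_t)-\ee(Y^{\kappa'}_t))\,\phi\bigr)=0$$
holds under $\pi_{I,T}$ for large $(I,T)$. It passes to the limit by uniform integrability, again because the coordinates have fixed laws. This is \eqref{cond} for rational $t$. Continuity of the paths and the moment bounds of Lemma \ref{split} give it for all $t$.
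\end{proof}

\begin{corollary}\label{cor-A}
Let $t\ge0$. The following are nonincreasing in $\kappa\in\,]0,\infty]$:
\begin{enumerate}
\item in all three cases, $\E|\chi^\kappa_t(w)|^r$ for $w\in\mathbb C$ and $r\ge1$;
\item in the rational and the non-compact case, $\E\,g(Y^\kappa_t)$ for every symmetric convex function $g:\mathbb R^N\to\mathbb R$.
\end{enumerate}
\end{corollary}

\begin{proof}
Part (1) is a special case of Theorem \ref{thm-convex}. For (2), the same approximation lets us assume that $g$ is smooth with bounded derivatives of positive order. Up to conjugation by a positive diagonal matrix, $H(g)$ is the ordinary Hessian of $g$ plus the matrix with zero diagonal and entries $(\partial_jg-\partial_lg)/(y_j-y_l)$. These entries are nonnegative because $g$ is symmetric and convex. So $g\in\cK_1$, and Theorem \ref{thm-general} applies.
\end{proof}

\begin{example}
For $\beta=1,2,4$ let $W_\beta$ be a GOE, GUE or GSE matrix whose off-diagonal entries satisfy $\E|W_{jl}|^2=1$. Let $A$ be real symmetric. By Dyson's theorem, the eigenvalues of $A+W_\beta$ have the law of the rational process with $\kappa=\beta/2$ at time $1/2$, started at the spectrum of $A$. Hence there is a coupling with
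$$\E\bigl(\det(w-A-W_1)\,\big|\,W_2\bigr)=\det(w-A-W_2)\qquad(w\in\mathbb C),$$
and the same holds for the pair $(2,4)$, with the quaternionic determinant. The quantities
$$\E|\det(A+W_\beta)|^r\quad(r\ge1),\qquad \E\|A+W_\beta\|,\qquad \E\operatorname{tr}\varphi(A+W_\beta)\quad(\varphi\text{ convex})$$
are nonincreasing in $\beta$. For $A=0$ and even powers $\varphi$, the last statement is the Hermite part of the first inequality in \cite[Theorem 5]{Ba}. Corollary \ref{cor-A} gives it for all $\beta>0$, all sources $A$ and all convex $\varphi$.
\end{example}

\section{The cases of type $BC_N$}

Here the noise is not a convolution, and the system for $H$ has variable coefficients. It is still cooperative.

\begin{lemma}\label{maxBC}
The inclusion \eqref{inv} holds for type $BC$.
\end{lemma}

\begin{proof}
Let $G\in\cK_m$, $G_t=S_tG$ and $H=H(G_t)$, and fix the first $m-1$ blocks. For $j$ in the last block write $a_j,a_j',a_j''$ for the values of $a_h,a_h',a_h''$ at $y_j$. Put $a_\mu'=0$ for $\mu$ in the other blocks, and
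$$\mathcal G_{\mu\nu}=\cA_h+a'_\mu D_\mu+a'_\nu D_\nu .$$
Differentiating $\partial_tG_t=\cA_hG_t$ shows that $(\partial_t-\mathcal G_{\mu\nu})H_{\mu\nu}=0$ if at least one index is outside the last block. In the last block it gives
$$(\partial_t-\mathcal G_{jj})H_{jj}=a_j''H_{jj},\qquad(\partial_t-\mathcal G_{jl})D_jD_lG_t=0\quad(j\ne l).$$
Let $d=y_j-y_l\ne0$ and $g=(D_j-D_l)G_t/d$, so that $H_{jl}=D_jD_lG_t+g$. We have
$$d\,D_jg=H_{jj}-H_{jl},\qquad d\,D_lg=H_{jl}-H_{ll},$$
$$d\,(\partial_t-\cA_h)g=2(a_jD_j-a_lD_l)g+a_j'H_{jj}-a_l'H_{ll}.$$
Combining these identities we obtain
\begin{equation}\label{systemBC}
(\partial_t-\mathcal G_{jl})H_{jl}=\frac{2a_j(H_{jj}-H_{jl})+2a_l(H_{ll}-H_{jl})}{d^2}+\frac{a_j'-a_l'}{d}\,H_{jl}.
\end{equation}

Fix $T>0$ and put $\psi=e^{\lambda t}(1+|y|^2)^L$, where $y$ is the last block. Choose $L$ so large that $H/\psi\to0$ at infinity, uniformly for $t\le T$. Then $|\mathcal G_{\mu\nu}\psi|\le C\psi$ with $C$ independent of $\lambda$. Take $\lambda>C+\|a_h''\|_\infty$.

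Suppose that, for some $\delta>0$, one of the functions $H_{\mu\nu}+\delta\psi$ has a zero with $t\le T$. Consider a zero at the first such time, which is positive. If $\mu\ne\nu$ are in the last block and $y_\mu=y_\nu$, then $H_{\mu\nu}=H_{\mu\mu}$, and we pass to the diagonal entry. At this point $H_{\mu\nu}=-\delta\psi$ is the smallest entry of $H$. So the first term on the right of \eqref{systemBC} is nonnegative, and in every case
$$(\partial_t-\mathcal G_{\mu\nu})H_{\mu\nu}\ge-\|a_h''\|_\infty\,\delta\psi .$$
Thus $(\partial_t-\mathcal G_{\mu\nu})(H_{\mu\nu}+\delta\psi)>0$. This is impossible at a first zero, also on the boundary of $M$, since $a_h$ vanishes near the endpoints of the interval. Letting $\delta\to0$ completes the proof.
\end{proof}

Recall that a function $F$ on $[0,\infty[^n$ is \emph{directionally convex} if
$$F(z+u+v)-F(z+u)-F(z+v)+F(z)\ge0\qquad(z,u,v\in[0,\infty[^n).$$
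For smooth $F$ this says that all second partial derivatives are nonnegative.

\begin{theorem}\label{thm-dcx}
Consider the compact or non-compact case of type $BC_N$, with fixed $q\ge p>N-1$, and let $1/(2(p-N+1))\le\kappa\le\kappa'\le\infty$. For all $t_1,\ldots,t_m\ge0$ and every continuous, directionally convex $F$ on $[0,\infty[^{mN}$ of at most polynomial growth,
$$\E F\bigl(\ee(Y^{\kappa'}_{t_1}),\ldots,\ee(Y^{\kappa'}_{t_m})\bigr)\le\E F\bigl(\ee(Y^{\kappa}_{t_1}),\ldots,\ee(Y^{\kappa}_{t_m})\bigr).$$
\end{theorem}

\begin{proof}
Replace $F$ by $\int F(\cdot+u)\zeta(u)\,du$, where $\zeta$ is a smooth probability density with compact support in $]0,\infty[^{mN}$. This function is smooth and directionally convex, and its derivatives have polynomial growth. The vectors $D_\mu\ee$ have nonnegative entries on $M^m$. So \eqref{Hdef} shows that its composition with $\ee$ lies in $\cK_m$. Apply Theorem \ref{thm-general}, and let the support of $\zeta$ shrink to the origin, using dominated convergence.
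\end{proof}

Affine functions again give equality, and hence \eqref{mean}.

\begin{corollary}\label{cor-BC}
In both cases of type $BC$, let $t\ge0$ and let $\varphi:\mathbb R\to\mathbb R$ be convex. The expectations of the following variables are nonincreasing on the set of admissible $\kappa$:
\begin{enumerate}
\item $\varphi\bigl(\prod_j(w+Y^\kappa_{t,j})\bigr)$ for $w\ge0$;
\item $\sum_j\varphi(Y^\kappa_{t,j})$;
\item $\varphi$ of the sum of the $n$ largest coordinates of $Y^\kappa_t$, for $1\le n\le N$ and nondecreasing $\varphi$.
\end{enumerate}
\end{corollary}

\begin{proof}
We may assume that $\varphi$ is smooth with bounded derivatives of positive order. The variable in (1) is a convex function of an affine form in $\ee$ with nonnegative coefficients, so it is directionally convex in $\ee$. In (2) the entries of $H$ are $\varphi''(y_j)$ and $(\varphi'(y_j)-\varphi'(y_l))/(y_j-y_l)$, which are nonnegative.

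For (3) let $u_j=e^{y_j}$ and $g(y)=\log e_n(u)$. As $\lambda\to\infty$, $\lambda^{-1}g(\lambda y)$ converges uniformly to the sum of the $n$ largest coordinates. For $j\ne l$ write $e_n(u)=A+B(u_j+u_l)+Cu_ju_l$, where $A,B,C\ge0$ depend on the other variables. Put $\theta=B\sqrt{u_ju_l}/e_n(u)\le\frac12$. The logarithmic mean dominates the geometric mean, so
$$H_{jl}(g)=\frac{(AC-B^2)u_ju_l}{e_n(u)^2}+\frac{B}{e_n(u)}\cdot\frac{u_j-u_l}{y_j-y_l}\ge-\theta^2+\theta\ge0 .$$
Also $H_{jj}(g)\ge0$, since $g$ is convex. These signs are unchanged by the scaling. Finally $H(\varphi\circ g)=\varphi'H(g)+\varphi''\,\nabla g\,\nabla g^T$ has nonnegative entries. So Theorem \ref{thm-general} applies.
\end{proof}

\begin{remark}
The proof of Lemma \ref{maxA} does not carry over to type $BC$. The reason is that the numerator $a_jH_{jj}+a_lH_{ll}-(a_j+a_l)H_{jl}$ in \eqref{systemBC} can be negative for a positive semidefinite matrix $H$. We leave open whether Theorem \ref{thm-convex} holds for type $BC$.

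In the non-compact case it does hold for $m=1$ and quadratic $F$. Let $\mathcal P$ be the finite-dimensional space of symmetric polynomials of degree at most two in each variable, that is, of degree at most two in $\ee$. It is preserved by $\cA$ and $\cB$. By Dynkin's formula and the moment bounds, the transition semigroup of $Y^\kappa$ acts on it as $\Pi^\kappa_t=\exp(t(\kappa^{-1}\cA+\cB))$. If $g\in\mathcal P$ is nonnegative on $[0,\infty[^N$, then its leading coefficient in each variable is nonnegative, so $\cA g\ge0$. Hence, for such $g$ and admissible $\kappa\le\kappa'$,
$$\Pi^\kappa_tg-\Pi^{\kappa'}_tg=\Bigl(\frac1\kappa-\frac1{\kappa'}\Bigr)\int_0^t\Pi^\kappa_u\,\cA\,\Pi^{\kappa'}_{t-u}g\,du\ge0 .$$
Taking for $g$ the square of a linear form in $\ee$, we see that the covariance matrix of $\ee(Y^\kappa_t)$ is nonincreasing in $\kappa$ in the Loewner order.
\end{remark}

\end{document}
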